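# The One-Third Law: Sharp Hölder Regularity for Geometric Ergodicity of MASLA

Claude

*Autonomous unpublished manuscript*

## Abstract

Unadjusted subgradient Langevin chains can be geometrically ergodic without any continuity of the drift. We ask how much continuity the Metropolis correction needs. We study the Metropolis-adjusted subdifferential Langevin algorithm (MASLA) for uniformly curved convex potentials of growth $\|x\|^a$, $1<a\le2$, with lower-order nonconvex perturbations. The subgradients are assumed Hölder continuous at the scale $\|x\|$, up to bounded jumps. We prove that the critical Hölder exponent for geometric ergodicity is $\min\{1/3,a-1\}$. For $a>4/3$ we also find the critical Hölder constant, which for quadratic growth is twice the strong convexity constant. Below the threshold we determine the worst-case convergence rate with its leading constant, at every step size for $a<2$ and in the small-step limit for $a=2$. The threshold occurs in a standard family. For the density proportional to $\exp(-\|x\|_p^2/2)$, with $1\le p\le2$ and $d\ge2$, small-step MASLA is geometrically ergodic exactly when $p>4/3$, or $p=4/3$ and $d\le3$.

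## 1 Introduction

MASLA (Ning, 2025) samples a density $\pi\propto e^{-U}$ on $\mathbb R^d$ by replacing the gradient in the Metropolis-adjusted Langevin algorithm (MALA) with a selection $\beta$ from a conservative field of $U$. Ning proves geometric ergodicity when $\beta$ is a positive-definite linear map plus a bounded field. The bounded part may be arbitrarily discontinuous, while the unbounded part is smooth. This suggests a question: **how rough may the unbounded part be?**

**Roughness in the tails.** For the unadjusted chain, USLA, continuity is irrelevant. Strong convexity and linear growth of the subgradients already give geometric ergodicity at small steps (Frühwirth and Habring, 2024). The Metropolis step, however, compares the field at two points whose distance grows with $\|x\|$. Any continuity requirement is therefore a cost of the correction itself.

**Related approaches.** Roberts and Tweedie (1996a) prove geometric ergodicity of MALA under an inward-acceptance hypothesis, which they verify for one-dimensional families. Durmus and Moulines (2022) give checkable conditions at small steps for twice differentiable potentials with two-sided Hessian bounds in the tails, including subquadratic ones. Their theorems and Ning's are the closest to ours.

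Explicit spectral gaps are known for smooth strongly convex potentials (Qin, 2026) and for a class of nonsmooth strongly log-concave targets (Liu and Tong, 2026). Those works quantify the dependence of the gap on dimension, which we do not attempt. A classical cause of failure is a superlinear drift, whose proposals overshoot (Roberts and Tweedie, 1996a; Bou-Rabee et al., 2010). In our examples the proposals are stable and point inward. Our lower bounds use the known principle that long holding times slow convergence (Roberts and Tweedie, 1996b; Brown and Jones, 2022; Andrieu et al., 2023).

**Our approach and contributions.** We write the log acceptance ratio as a Bregman divergence minus a squared increment of the field, plus a noise term. Comparing these terms with optimal constants gives three results, which to our knowledge are new even for ordinary MALA.

- **A sharp regularity threshold.** We identify the critical Hölder exponent and the critical constant (Theorem 4.1).
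- **Optimal rates below the threshold.** The worst-case rate is quasi-polynomial for $a<2$ and polynomial for $a=2$. We compute the constant in its exponent (Theorem 4.3).
- **A classification of squared $\ell_p$ norms.** The transition is at $p=4/3$, where the answer changes between dimensions three and four (Theorem 5.1).

## 2 Motivation: why one third?

From $x$, MASLA proposes $y=x-\gamma\beta(x)+\xi$ with $\xi\sim N(0,2\gamma I_d)$. It accepts with probability $1\wedge e^{\ell(x,y)}$, where

$$
\ell(x,y)=U(x)-U(y)-\frac{\|x-y+\gamma\beta(y)\|^2-\|\xi\|^2}{4\gamma}. \tag{2.1}
$$

Set

$$
w=\beta(x)-\beta(y),\qquad \Delta_U(x,y)=U(x)-U(y)-\langle\beta(y),x-y\rangle .
$$

Since $x-y-\gamma\beta(y)=\gamma w-\xi$, expanding the square gives the exact identity

$$
\ell(x,y)=\Delta_U(x,y)+\tfrac12\langle\xi,w\rangle-\tfrac{\gamma}{4}\|w\|^2. \tag{2.2}
$$

The rest of this section is a heuristic, made rigorous in the appendix. Suppose that $U$ is $m$-strongly convex with quadratic growth. Rescale a distant point $x$ to the unit sphere, so that the noise disappears, and suppose the rescaled gradient is $s$-Hölder with constant $K$.

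The step has length at least $\gamma m$, so strong convexity contributes $m^3\gamma^2/2$ to $\Delta_U$. A gradient increment of size $\delta$ costs $\gamma\delta^2/4$. It also needs a distance $(\delta/K)^{1/s}$ to build up, which adds to $\Delta_U$. To leading order,

$$
\ell\ \ge\ \frac{m^3\gamma^2}{2}+\frac{s}{1+s}K^{-1/s}\delta^{1+1/s}-\frac{\gamma\delta^2}{4}.
$$

The worst $\delta$ causes a loss of order $\gamma^{(1+s)/(1-s)}$. This is of smaller order than $\gamma^2$ precisely when $s>1/3$. At $s=1/3$, the minimum of the right side is $\gamma^2(8m^3-K^3)/16$, which changes sign at $K=2m$.

## 3 Conservative fields with Hölder tails

A conservative field for a locally Lipschitz function $g$ is a set-valued map $D_g$ with closed graph and nonempty compact values that satisfies the chain rule along absolutely continuous curves (Bolte and Pauwels, 2021). All fields here are locally bounded. The subdifferential of a finite convex function is an example.

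**Definition 3.1.** Let $1<a\le2$, $0<s\le1$ and $m,K>0$. The class $\mathcal U(a,s,m,K)$ consists of the potentials

$$
U=f+\psi+g,\qquad f(x)=\frac ma\|x\|^a,
$$

with the following two properties.

(i) The function $\psi:\mathbb R^d\to\mathbb R$ is convex. There are $B<\infty$ and $\epsilon_0\in(0,1/2]$ such that

$$
\|u-u'\|\le B+K\|x\|^{a-1}\left(\frac{\|x-y\|}{\|x\|}\right)^{s},\qquad u\in\partial\psi(x),\ u'\in\partial\psi(y), \tag{3.1}
$$

whenever $x\ne0$, $\|y\|\le\|x\|$ and $\|x-y\|\le\epsilon_0\|x\|$.

(ii) The function $g$ has a conservative field with $\sup_{v\in D_g(x)}\|v\|=o(\|x\|^{2a-3})$ as $\|x\|\to\infty$.

The drift is $\beta=\nabla f+u+v$, where $u$ and $v$ are arbitrary Borel selections of $\partial\psi$ and $D_g$. The constant $B$ permits kinks. Ning's potentials belong to the classes with $a=2$ and $s=1$.

We write $Q_\gamma$ for the proposal kernel, which is USLA, and $q_\gamma$ for its density. We write $R_\gamma$ for the MASLA kernel and $A_\gamma(x)=\mathbb E[1\wedge e^{\ell(x,y)}]$ for its acceptance probability.

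The chain is *geometrically ergodic* if $\|R_\gamma^n(x,\cdot)-\pi\|_{\rm TV}\le C(x)\rho^n$ for some $\rho<1$ and some almost everywhere finite $C$. It is *$V$-uniformly geometrically ergodic* if $\sup_{|F|\le V}|R_\gamma^nF(x)-\pi(F)|\le CV(x)\rho^n$ for all $x$ and $n$, with constants $C<\infty$ and $\rho<1$.

## 4 Convergence guarantees

### 4.1 The regularity threshold

Define the critical constant

$$
K_*=2(a-1)^{1/3}m .
$$

We divide the parameters into two regimes.

- They are **regular** if $s\ge a-1$, or $s>1/3$, or $s=1/3$ with $K<K_*$.
- They are **rough** if $s<a-1$ and, in addition, either $s<1/3$, or $s=1/3$ with $K>K_*$.

The only remaining case is $a>4/3$, $s=1/3$, $K=K_*$, which we do not decide.

**Theorem 4.1 (One-third law).** *Let $d\ge1$ and $V=e^{f/2}$. If $a<2$, the following statements hold for every $\gamma>0$. If $a=2$, they hold for $0<\gamma<\gamma_0$, where $\gamma_0$ depends only on $s,m,K,\epsilon_0$.*

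*(a) For every $U\in\mathcal U(a,s,m,K)$ and every selection, USLA is $V$-uniformly geometrically ergodic towards its own invariant law.*

*(b) In the regular regime, MASLA is $V$-uniformly geometrically ergodic for every such $U$ and every selection.*

*(c) In the rough regime, the class contains a convex $C^1$ potential $U_*$, independent of $\gamma$, for which MASLA with $\beta=\nabla U_*$ is not geometrically ergodic.*

Thus the correction can destroy geometric ergodicity for a one-dimensional strongly log-concave target, however small the step.

**Proof outline.** At radius $r$, the curvature of $f$ contributes order $r^{3a-4}$ to (2.2). For $s<1$, roughness costs at most order $r^{2(a-1-s)/(1-s)}$. The ratio of gain to loss is a constant times $(\gamma r^{a-2})^{(1-3s)/(1-s)}$. In the regular regime, either the loss is bounded or the gain dominates it. Acceptance is then bounded below, and the inward proposals give a drift inequality. For (c), we insert sparse ramps of extremal Hölder shape into the gradient. The chain is trapped at the top of each ramp. Appendices A.2–A.5 give the details.

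**Nonsmooth examples.** Let $\mathsf A$ be any matrix and $\mathsf b$ any vector. Least-absolute-deviation regression with a bridge prior has potential

$$
U(x)=\|\mathsf Ax-\mathsf b\|_1+\sum_i|x_i|^a,\qquad 1<a<2 .
$$

Definition 3.1 holds with $m=a(a-1)$ and $s=a-1$, so MASLA is geometrically ergodic at every step size.

For $H\succ0$, $\tau\ge0$ and $4/3<p\le2$, the possibly nonconvex potential $\frac12x^\top Hx+\|\mathsf Ax\|_p^2-\tau\|x\|_1$ is covered at small steps, with $a=2$ and $s=p-1$.

For Lipschitz gradients, identity (2.2) also extends Ning's full step-size range beyond quadratics.

**Proposition 4.2.** *Let $U=F+g$, where $F$ is $m$-strongly convex with $M$-Lipschitz gradient and $\sup_{v\in D_g(x)}\|v\|=o(\|x\|)$. For $0<\gamma<2/M$ and every Borel selection of $\nabla F+D_g$, MASLA is $(1+\|x\|^2)$-uniformly geometrically ergodic.*

### 4.2 Optimal rates below the threshold

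In the rough regime, set $\nu=(K_*/K)^3$ if $s=1/3$, and $\nu=0$ if $s<1/3$. Define

$$
b=\frac{2(a-1-s)}{1-s},\qquad 
\Lambda=\max_{z>0}\Big\{z-\frac{4s}{1+s}z^{1/s}-\frac{\nu}{4z}\Big\},
$$

$$
J_\gamma=\frac{\Lambda^2}{16\gamma}(\gamma K)^{2/(1-s)},\qquad 
\kappa_\gamma=\frac ma\,J_\gamma^{-a/b}.
$$

For $s<1/3$ we have $\Lambda=(1-s)\big((1+s)/4\big)^{s/(1-s)}$. For $s=1/3$, the choice $z^2=1/2$ shows that $\Lambda>0$. Also $0<b\le a$, with equality only for $a=2$. We measure convergence by

$$
\kappa(U,\gamma,x)=\liminf_{n\to\infty}\frac{-\log\|R_\gamma^n(x,\cdot)-\pi\|_{\rm TV}}{(\log n)^{a/b}} .
$$

**Theorem 4.3 (Worst-case rate).** *Suppose the parameters are rough. Let $U\in\mathcal U(a,s,m,K)$, with any selection.*

*(a) If $a<2$, then for every $\gamma>0$ and every $x$,*

$$
\kappa(U,\gamma,x)\ \ge\ \kappa_\gamma\ =\ \kappa(U_*,\gamma,x).
$$

*(b) If $a=2$, then as $\gamma\downarrow0$, uniformly in $x$,*

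$$
\kappa(U,\gamma,x)\ge(1-o(1))\kappa_\gamma,\qquad \kappa(U_*,\gamma,x)=(1+o(1))\kappa_\gamma .
$$

For example, $a=3/2$ and $s=1/4$ give the rate $\exp\{-(\kappa_\gamma+o(1))(\log n)^{9/4}\}$. For $a=2$, the worst polynomial exponent is asymptotic to

$$
8m\Lambda^{-2}K^{-2/(1-s)}\gamma^{-(1+s)/(1-s)}.
$$

The potential $U_*$ attains these rates along a sequence of times.

**Proof outline.** The smallest possible acceptance probability at radius $r$ is $\exp\{-(1+o(1))J_\gamma r^b\}$. To bound it below, we need a noise vector parallel to the increment $w$, although $w$ itself depends on the noise. Minimizing a tilted copy of $\psi$ over a ball produces such a vector. A subgeometric drift inequality then bounds the error from above. The ramps of $U_*$ attain the acceptance bound, and by reversibility they take as long to fill as to leave.

## 5 A natural example: squared $\ell_p$ norms

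The potential $U_*$ is built to be extremal. The same threshold also appears without any special construction.

**Theorem 5.1.** *Let $d\ge2$, $1\le p\le2$ and $U(x)=\frac12\|x\|_p^2$, with any Borel subgradient selection. There is $\gamma_0(p,d)>0$ such that, for every $0<\gamma<\gamma_0(p,d)$, MASLA is geometrically ergodic if and only if*

$$
p>\tfrac43,\qquad\text{or}\qquad p=\tfrac43\ \text{ and }\ d\le3 .
$$

**Proof outline.** For $p>1$ the gradient is $(p-1)$-Hölder on the unit sphere, so Theorem 4.1 covers $p>4/3$. At $p=4/3$, near a coordinate axis, curvature contributes $\gamma^2/2$ to the rescaled log ratio. Each of the other $d-1$ coordinates has a worst-case cost between $\frac{17}{98}\gamma^2$ and $\frac3{16}\gamma^2$. The gain covers two such coordinates but not three. Appendix A.6 contains the calculation.

## 6 Conclusion

Bounded jumps in the convex part of a conservative field never obstruct geometric ergodicity in these classes. The obstruction comes from oscillation relative to the size of the field. For growth faster than $\|x\|^{4/3}$, the critical regularity is one third of a derivative, with an explicit constant and an explicit worst-case rate on the rough side. The equality case $K=K_*$ remains open.

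## References

- C. Andrieu, A. Lee, S. Power and A. Q. Wang (2023). Weak Poincaré inequalities for Markov chains: theory and applications. arXiv:2312.11689.
- J. Bolte and E. Pauwels (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188.
- N. Bou-Rabee, M. Hairer and E. Vanden-Eijnden (2010). Non-asymptotic mixing of the MALA algorithm. arXiv:1008.3514.
- A. Brown and G. L. Jones (2022). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.
- R. Douc, G. Fort, E. Moulines and P. Soulier (2004). Practical drift conditions for subgeometric rates of convergence. *Ann. Appl. Probab.* 14.
- A. Durmus and É. Moulines (2022). On the geometric convergence for MALA under verifiable conditions. arXiv:2201.01951. Journal version in *Biometrika*, 2024.
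- L. Frühwirth and A. Habring (2024). Ergodicity of Langevin dynamics and its discretizations for non-smooth potentials with linearly growing drift. arXiv:2411.12051.
- S. Liu and X. T. Tong (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.
- S. Meyn and R. L. Tweedie (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
- N. Ning (2025). MASLA: Metropolis-adjusted subdifferential Langevin sampling for nonsmooth nonconvex potentials. arXiv:2507.06950.
- Q. Qin (2026). A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.
- G. O. Roberts and R. L. Tweedie (1996a). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2.
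- G. O. Roberts and R. L. Tweedie (1996b). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* 83.
- Y. Ying and D.-X. Zhou (2017). Unregularized online learning algorithms with general loss functions. *Appl. Comput. Harmon. Anal.* 42.

## A Mathematical background and full proofs

### A.1 Markov chain facts and conventions

We use four known results.

**(F1)** If $U$ and $\beta$ are Borel and locally bounded and $e^{-U}$ is integrable, then $R_\gamma$ is $\pi$-reversible, irreducible and aperiodic, and closed balls are small (Ning, 2025, Appendix B). The last three properties also hold for $Q_\gamma$, whose density is bounded below on compact sets.

**(F2)** Let $P$ be irreducible and aperiodic. If $PV\le\rho V+C\mathbf 1_S$, with $1\le V<\infty$, $\rho<1$ and $S$ small, then $P$ is $V$-uniformly geometrically ergodic (Meyn and Tweedie, 2009, Theorem 16.0.1).

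**(F3)** Suppose instead that $PV\le V-\phi(V)+C\mathbf 1_S$. Here $\phi:[1,\infty)\to(0,\infty)$ is concave, nondecreasing and differentiable, with $\phi'(t)\to0$. Put $H_\phi(t)=\int_1^t d\tau/\phi(\tau)$. Then $\phi(H_\phi^{-1}(n))\|P^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for every $x$ (Douc et al., 2004, Proposition 2.5).

**(F4)** If $\operatorname{ess\,inf}_\pi A_\gamma=0$, then $R_\gamma$ is not geometrically ergodic (Roberts and Tweedie, 1996b, Section 5).

As in Ning's proof, we pass from proposals to the adjusted chain through

$$
R_\gamma V\le Q_\gamma V+(1-A_\gamma)V. \tag{A.1}
$$

**Asymptotic convention.** Put $r=\|x\|$ and $h=\gamma r^{a-2}$. In the proofs of Theorems 4.1 and 4.3, *eventually* has the following meaning.

- If $a<2$, it means for each fixed $\gamma>0$ and all sufficiently large $r$.
- If $a=2$, it means for each sufficiently small $\gamma$ and then all sufficiently large $r$. The threshold for $\gamma$ may depend only on $s,m,K,\epsilon_0$ and any fixed tolerances.

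The threshold for $r$ may depend on everything. A quantity is $o(1)$ if its size is eventually below any given tolerance. Constants in $O(\cdot)$ depend only on $a,s,m,K,\epsilon_0$. In particular, $h=o(1)$, and so is every quantity that vanishes as $r\to\infty$ at fixed $\gamma$.

Condition (3.1) with $s=1$ implies the same condition with $s=1/2$, and both cases are regular. We may therefore assume $s<1$. Define

$$
K_r=Kr^{a-1-s},\qquad L=(\gamma K_r)^{1/(1-s)}=r(Kh)^{1/(1-s)},
$$

$$
N=\frac{L^2}{\gamma}=\frac{(\gamma K)^{2/(1-s)}}{\gamma}\,r^b,\qquad T=\frac{a-1}{2}m^3h^2r^a ,
$$

with $b=2(a-1-s)/(1-s)$ in both regimes. Direct substitution gives

$$
L+1=o(hr),\qquad N=o(hr^a),\qquad \frac TN=\frac{K_*^3}{16K^{2/(1-s)}}\,h^{(1-3s)/(1-s)}. \tag{A.2}
$$

### A.2 The proposal and the acceptance ratio

**Lemma A.1.** *For $U\in\mathcal U(a,s,m,K)$, the function $e^{-U}$ is integrable, and*

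$$
\langle\beta(x),x\rangle\ge(m-o(1))r^a,\qquad \|\beta(x)\|=O(r^{a-1}).
$$

*For fixed $\theta\in(0,1)$ and $V_\theta=e^{\theta f}$, eventually*

$$
Q_\gamma V_\theta(x)\le V_\theta(x)\exp\{-\tfrac12\theta(1-\theta)m^2hr^a\}.
$$

*Moreover, $Q_\gamma V_\theta$ is locally bounded if $a<2$ or $2\gamma m<1$.*

**Proof.** The convex function $\psi$ has an affine minorant. The chain rule along rays gives $g=o(r^a)$. Hence $e^{-U}$ is integrable. Monotonicity gives $\langle u(x),x\rangle\ge\langle u(0),x\rangle$, and the first estimate follows.

Apply (3.1) to consecutive points $(1-\epsilon_0)^jx$ until they enter the unit ball. The Hölder terms sum to $O(r^{a-1})$, while the $B$ terms grow only logarithmically. This proves the second estimate.

Concavity of $t\mapsto t^{a/2}$ gives $f(y)-f(x)\le\frac m2r^{a-2}(\|y\|^2-r^2)$. The first two estimates give $\|x-\gamma\beta(x)\|^2\le r^2(1-2mh+o(h))$. A Gaussian integral now yields

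$$
\log\frac{Q_\gamma V_\theta(x)}{V_\theta(x)}
\le-\frac d2\log(1-2\theta mh)+\frac{\theta mr^a}{2}\left(\frac{1-2mh+o(h)}{1-2\theta mh}-1\right).
$$

The right side equals $-(\theta(1-\theta)m^2-o(1))hr^a$. Local boundedness follows from that of $\beta$ and Gaussian integrability. ∎

Write $\Delta_U=\Delta_f+\Delta_\psi+\Delta_g$, using the selections $\nabla f$, $u$ and $v$. For a proposal $y=x-\gamma\beta(x)+\xi$, put

$$
w_\psi=u(x)-u(y),\qquad \delta=(\|w_\psi\|-B)_+,\qquad z=\gamma\delta/L .
$$

**Lemma A.2.** *Uniformly for $\|\xi\|=O(L+1)$,*

$$
\Delta_U(x,y)\ge(1-o(1))\Big(T+\frac{s}{1+s}Nz^{1+1/s}\Big),\qquad \gamma\|w-w_\psi\|^2=o(T).
$$

**Proof.** Lemma A.1 and (A.2) give $(m-o(1))hr\le\|x-y\|=O(hr)$. Every point of the ball $\mathcal B$ with centre $x$ and radius $\|x-y\|$ therefore has norm $(1+o(1))r$.

The eigenvalues of $\nabla^2f(x')$ lie between $(a-1)m\|x'\|^{a-2}$ and $m\|x'\|^{a-2}$. Hence

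$$
\Delta_f\ge(1-o(1))T,\qquad \gamma\|\nabla f(x)-\nabla f(y)\|^2=O(hT).
$$

By the chain rule, $|\Delta_g|\le2\|x-y\|\sup_{\mathcal B}\|D_g\|$. Definition 3.1(ii) shows that this quantity and $\gamma\|v(x)-v(y)\|^2$ are both $o(T)$.

For $\psi$ we localize the standard cocoercivity argument (Nesterov, 2004; see Ying and Zhou, 2017, for Hölder gradients). On $\mathcal B$, subgradients at distance $t$ differ by at most $B+K't^s$, where $K'=(1+o(1))K_r$.

If $\delta=0$, we use $\Delta_\psi\ge0$. Otherwise put $\omega=w_\psi/\|w_\psi\|$ and $t=(\delta/K')^{1/s}$, so that $t\le\|x-y\|$. The convex function $\chi=\psi-\langle u(y),\cdot\rangle$ is minimized at $y$. Thus

$$
\Delta_\psi=\chi(x)-\chi(y)\ge\chi(x)-\chi(x-t\omega)
=\int_0^t\langle u(x-\tau\omega)-u(y),\omega\rangle\,d\tau .
$$

The integrand is at least $\delta-K'\tau^s$, so $\Delta_\psi\ge\frac{s}{1+s}\delta t$. Finally, $\delta(\delta/K_r)^{1/s}=Nz^{1+1/s}$. ∎

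### A.3 Geometric ergodicity

**Proof of Theorem 4.1(a) and (b).** Since $hr^a=\gamma r^{2a-2}\to\infty$, part (a) follows from Lemma A.1 with $\theta=1/2$ and (F2).

For (b), fix $\eta\in(0,1/2)$ and take $\|\xi\|\le1$. We have $\|w\|\le\delta+B+\|w-w_\psi\|$ and $\gamma\delta^2=Nz^2$. Young's inequality and Lemma A.2 give

$$
\tfrac12\|w\|+\tfrac\gamma4\|w\|^2\le\tfrac{1+\eta}{4}Nz^2+o(T)+C,
$$

where $C$ depends only on $\eta,\gamma,B$. By (2.2), eventually

$$
\ell\ge(1-\eta)T-c_\eta N-C,\qquad 
c_\eta=\sup_{z\ge0}\Big\{\frac{1+\eta}{4}z^2-\frac{(1-\eta)s}{1+s}z^{1+1/s}\Big\}<\infty .
$$

There are three cases.

- If $s\ge a-1$, then $b\le0$, so $N$ is bounded as $r\to\infty$.
- If $s>1/3$, then $N=o(T)$ by (A.2).
- If $s=1/3$, then $T/N=(K_*/K)^3/16$ and $c_\eta=(1+\eta)^2/(16(1-\eta))$. For $K<K_*$, a small $\eta$ gives $(1-\eta)T\ge c_\eta N$.

In each case $\ell$ is bounded below on $\{\|\xi\|\le1\}$, uniformly for large $r$. Therefore $\liminf_{r\to\infty}A_\gamma(x)>0$. By (A.1) and Lemma A.1, $\limsup_{r\to\infty}R_\gamma V/V<1$, and $R_\gamma V$ is locally bounded. Now apply (F1) and (F2). ∎

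**Proof of Proposition 4.2.** Here $\gamma$ is fixed and $r\to\infty$. The map $x\mapsto x-\gamma\nabla F(x)$ is a strict contraction. Hence $\limsup Q_\gamma V/V<1$ for $V=1+\|x\|^2$.

For bounded $\xi$, we have $\|y\|=O(r)$ and $\|x-y\|\ge(\gamma m-o(1))r$. The terms of (2.2) involving $g$ or $\xi$ are $o(r^2)$. Also $\Delta_F\ge\|\nabla F(x)-\nabla F(y)\|^2/(2M)$ (Nesterov, 2004, Theorem 2.1.5). Thus

$$
\ell\ge\Big(\frac1{2M}-\frac\gamma4\Big)m^2\|x-y\|^2-o(r^2)\longrightarrow\infty .
$$

It follows that $A_\gamma(x)\to1$. We conclude by (A.1), (F1) and (F2). ∎

### A.4 The convergence bound in the rough regime

In the rough regime, $L$ and $N$ tend to infinity as powers of $r$. Moreover,

$$
T/N=\nu/16+o(1),\qquad J_\gamma r^b=\Lambda^2N/16 .
$$

Let $z_*$ attain the maximum defining $\Lambda$, and set

$$
\mathcal P(z)=\frac\nu{16}+\frac{s}{1+s}z^{1+1/s}+\frac\Lambda4z-\frac14z^2 .
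$$

By the definition of $\Lambda$, we have $\mathcal P\ge0$ on $[0,\infty)$, $\mathcal P(z_*)=0$ and $0<\Lambda<z_*$.

**Lemma A.3.** *For every potential in the class, $A_\gamma(x)\ge\exp\{-(1+o(1))J_\gamma r^b\}$.*

**Proof.** Put $y_0=x-\gamma\beta(x)$. Let $\xi_*$ minimize

$$
\xi\mapsto\psi(y_0+\xi)-\langle u(x),\xi\rangle\qquad\text{over }\ \|\xi\|\le\Lambda L/2 .
$$

By convex optimality, there is $u_*\in\partial\psi(y_0+\xi_*)$ such that $w_*=u(x)-u_*$ lies in the normal cone of the ball at $\xi_*$. Consequently

$$
\langle\xi_*,w_*\rangle=\tfrac12\Lambda L\|w_*\| .
$$

This includes the case of an interior minimizer, where $w_*=0$.

Now let $\|\xi-\xi_*\|\le1$. By (3.1), $\|w_\psi-w_*\|\le B+2K_r$. This is $o(L/\gamma)$, since $\gamma K_r/L=L^{-s}$. Lemma A.2 also gives $\|w-w_\psi\|=o(L/\gamma)$. Hence $\|w\|$ and $\|w_*\|$ are both $(z+o(1))L/\gamma$, and

$$
\langle\xi,w\rangle=N\big(\tfrac12\Lambda z+o(1)(1+z)\big).
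$$

Substituting into (2.2) and using Lemma A.2, we obtain

$$
\ell/N\ge\mathcal P(z)-o(1)\big(1+z^{1+1/s}\big)\ge-o(1).
$$

The last bound is uniform in $z$, because $\mathcal P\ge0$ and $\mathcal P(z)\sim\frac s{1+s}z^{1+1/s}$ at infinity.

Integrate over the unit ball around $\xi_*$. This gives

$$
A_\gamma(x)\ge c_{d,\gamma}\exp\Big\{-\frac{(\Lambda L/2+1)^2}{4\gamma}-o(N)\Big\}
=\exp\Big\{-\Big(\frac{\Lambda^2}{16}+o(1)\Big)N\Big\}. \qquad ∎
$$

**Proof of the lower bounds on $\kappa$ in Theorem 4.3.** Fix $\eta\in(0,1)$ and put $\theta=1-\eta$. Since $N=o(hr^a)$, Lemmas A.1 and A.3 and inequality (A.1) give, eventually,

$$
R_\gamma V_\theta\le V_\theta-V_\theta e^{-(1+\eta)J_\gamma r^b}=V_\theta-\phi(V_\theta),
$$

where

$$
\phi(t)=t\,e^{-c(\log t)^{b/a}},\qquad c=(1+\eta)J_\gamma\Big(\frac a{\theta m}\Big)^{b/a}.
$$

If $a<2$, then $b/a<1$. If $a=2$, then $\phi(t)=t^{1-c}$, with $c<1$ for small $\gamma$. In both cases, for large $t$, the function $\phi$ is increasing and concave, with $t\phi'(t)<\phi(t)$ and $\phi'(t)\to0$.

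Replace $\phi$ on an initial interval $[1,t_0]$ by its tangent at $t_0$, which is positive there. Since $R_\gamma V_\theta$ is locally bounded, (F3) applies with $S$ a large ball.

We have $H_\phi(t)\le C+(\log t)e^{c(\log t)^{b/a}}$, so

$$
\liminf_{n\to\infty}\frac{\log H_\phi^{-1}(n)}{(\log n)^{a/b}}\ge c^{-a/b}=\frac{1-\eta}{(1+\eta)^{a/b}}\,\kappa_\gamma .
$$

For $a<2$ we have $\log\phi(t)\sim\log t$, and hence $\kappa(U,\gamma,x)\ge c^{-a/b}$. Let $\eta\downarrow0$.

For $a=2$ we get $\kappa(U,\gamma,x)\ge c^{-1}-1$ for all $x$. Since $\kappa_\gamma\to\infty$ as $\gamma\downarrow0$, the claim follows by letting $\gamma\downarrow0$ and then $\eta\downarrow0$. ∎

### A.5 The extremal potential

Choose positive numbers $\gamma_k$ such that every positive real is a subsequential limit. For $k\ge1$ put

$$
r_k=4^{k^2},\qquad c_k=Kr_k^{a-1-s},\qquad 
W_k=\min\{z_*^{1/s}(\gamma_kc_k)^{1/(1-s)},\,r_k/4\},\qquad t_k=r_k+W_k .
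$$

Define

$$
\sigma_k(t)=c_k\big[W_k^s-(t_k-t)_+^s\big]_+,\qquad \sigma=\sum_k\sigma_k,\qquad 
\psi(x)=\int_0^{x_1}\sigma(t)\,dt,\qquad U_*=f+\psi .
$$

The ramp $\sigma_k$ rises from $0$ to $c_kW_k^s$ on $[r_k,t_k]$ and is constant on either side. It is $s$-Hölder with constant $c_k$. The sum is locally finite, so $U_*$ is convex and $C^1$. The earlier ramps have total height

$$
\sum_{j<k}c_jW_j^s\le Kk\,r_{k-1}^{a-1},\qquad\text{and}\qquad k\,(r_{k-1}/r_k)^{a-1}\to0 . \tag{A.3}
$$

To verify (3.1) with $\epsilon_0=1/2$, let $\|y\|\le\|x\|$. We may assume that the interval between $x_1$ and $y_1$ meets some $[r_k,t_k]$, and we take the largest such $k$. Then $\|x\|\ge r_k$, so $c_k\le K\|x\|^{a-1-s}$.

If the interval meets no other ramp, then $|\sigma(x_1)-\sigma(y_1)|\le c_k|x_1-y_1|^s$. Otherwise $|x_1-y_1|\ge r_k/2$, and (A.3) gives, for large $k$,

$$
|\sigma(x_1)-\sigma(y_1)|\le c_k(r_k/4)^s+Kk\,r_{k-1}^{a-1}\le c_k(r_k/2)^s\le c_k|x_1-y_1|^s .
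$$

The finitely many remaining $k$ are absorbed into $B$. Thus $U_*\in\mathcal U(a,s,m,K)$.

Given $\gamma$, let $k\to\infty$ along a subsequence on which $\gamma_k\to\gamma$. Evaluate $h,L,N,T$ and the asymptotic convention at $r=r_k$. Let $S_k$ be the unit ball centred at $t_ke_1$.

**Lemma A.4.** *For the potential $U_*$,*

$$
\sup_{S_k}A_\gamma\le\exp\{-(1-o(1))J_\gamma r_k^b\},\qquad \pi(S_k)=\exp\{-(m/a+o(1))r_k^a\}.
$$

**Proof.** Eventually the first term attains the minimum defining $W_k$. Thus

$$
W_k=(z_*^{1/s}+o(1))L,\qquad c_kW_k^s=(z_*+o(1))L/\gamma=o(r^{a-1}).
$$

Together with (A.3), this gives $\psi(x)=o(r^a)$ and $\beta(x)=r^{a-1}(me_1+o(1))$ on $S_k$. The estimate for $\pi(S_k)$ follows.

Take $x\in S_k$ and $\|\xi\|\le\Lambda L/2$. Then $x-y=hr(me_1+o(1))$, and so $t_{k-1}<y_1<r_k$. The step is asymptotically radial and meets only the $k$th ramp. Consequently

$$
\Delta_f=(1+o(1))T,\qquad 
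\Delta_\psi=\int_{r_k}^{x_1}\sigma_k=\Big(\frac s{1+s}z_*^{1+1/s}+o(1)\Big)N,\qquad 
w=\frac L\gamma\big(z_*e_1+o(1)\big).
$$

Put $\zeta=\xi_1/L$. By (2.2) and $\mathcal P(z_*)=0$, we have $\ell/N=\frac14z_*(2\zeta-\Lambda)+o(1)$. Therefore

$$
\frac{\|\xi\|^2}{4\gamma}-\ell\ \ge\ \frac N4\big(\zeta^2+z_*(\Lambda-2\zeta)-o(1)\big)\ \ge\ \Big(\frac{\Lambda^2}{16}-o(1)\Big)N .
$$

The last step uses that the quadratic decreases for $\zeta\le\Lambda/2<z_*$.

The ball $\{\|\xi\|\le\Lambda L/2\}$ has volume $e^{o(N)}$. Its contribution to $A_\gamma(x)$ is thus at most $\exp\{-(\Lambda^2/16-o(1))N\}$. The Gaussian mass of its complement satisfies the same bound. ∎

**Completion of the proofs of Theorems 4.1 and 4.3.** Fix $\eta\in(0,1)$ and put $\varepsilon_k=\exp\{-(1-\eta)J_\gamma r_k^b\}$. Eventually $A_\gamma\le\varepsilon_k$ on $S_k$.

Fix a starting point $x_0$, and let $\mu$ be the law of the first accepted proposal. It satisfies

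$$
\frac{d\mu}{d\pi}(y)\le\frac{q_\gamma(y,x_0)}{\pi(x_0)A_\gamma(x_0)}.
$$

Hence $\mu\le C\pi$ for some constant $C$, and so $\mu R_\gamma^j\le C\pi$ for all $j$. On $S_k$ we have $\|y-\gamma\beta(y)\|\ge r_k/2$ eventually. The same density bound therefore gives $\mu(S_k)/\pi(S_k)\to0$.

By reversibility, the stationary flow into $S_k$ equals the flow out, which is at most $\varepsilon_k\pi(S_k)$. Thus

$$
\mu R_\gamma^{j+1}(S_k)\le\mu R_\gamma^j(S_k)+C\varepsilon_k\pi(S_k).
$$

Condition on the time of the first acceptance. For $x_0\notin S_k$ this gives

$$
R_\gamma^n(x_0,S_k)\le\mu(S_k)+Cn\varepsilon_k\pi(S_k).
$$

At time $n_k=\lfloor(4C\varepsilon_k)^{-1}\rfloor$, the total variation error is therefore at least $\pi(S_k)/2$ for large $k$. Lemma A.4 yields

$$
\kappa(U_*,\gamma,x_0)\le\frac{1+\eta}{(1-\eta)^{a/b}}\,\kappa_\gamma .
$$

This holds for every $\gamma$ if $a<2$. If $a=2$, it holds for all $\gamma$ below a threshold that depends on $\eta$ but not on $x_0$. Combined with Appendix A.4, it proves Theorem 4.3.

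Geometric convergence from $x_0$ would force $\kappa(U_*,\gamma,x_0)=\infty$. Taking $\eta=1/2$ therefore proves Theorem 4.1(c). ∎

### A.6 Squared $\ell_p$ norms

**Proof of Theorem 5.1.** Suppose first that $p>1$. On $\{\|x\|_p=1\}$, away from the coordinate hyperplanes,

$$
\nabla^2U=(p-1)\operatorname{diag}(|x_i|^{p-2})+(2-p)\nabla U\,\nabla U^\top\succeq(p-1)I_d .
$$

Since $U$ is $C^1$ and homogeneous of degree two, $U-\frac{p-1}2\|x\|^2$ is convex. Its gradient is homogeneous of degree one and $(p-1)$-Hölder on annuli. Hence $U\in\mathcal U(2,p-1,p-1,K)$ for some $K$. Theorem 4.1 settles the case $p>4/3$.

*Reduction to a noiseless step.* Let $1\le p\le4/3$. Put $y=x-\gamma\beta(x)$ and $\Phi_\gamma(x)=\ell(x,y)$. If $U$ is $C^1$ near $x$ and near $y$, then homogeneity and continuity give

$$
t^{-2}\,\ell\big(x',\,x'-\gamma\beta(x')+\xi\big)\longrightarrow\Phi_\gamma(x)\qquad(t\to\infty),
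$$

uniformly for $\|x'-tx\|\le1$ and bounded $\xi$.

If $\Phi_\gamma(x)<0$ at one such point, then $A_\gamma\to0$ uniformly on these unit balls. By (F4), the chain is not geometrically ergodic.

For $p>1$, the convergence is also uniform over $\|x\|_p=1$. If $\Phi_\gamma>0$ on this sphere, then $A_\gamma\to1$ at infinity. Lemma A.1, (A.1) and (F2) then give geometric ergodicity for small $\gamma$.

*Expansion.* From now on $\gamma\downarrow0$, and constants may depend on $p$ and $d$. Put $\varphi(t)=|t|^p/p$ and $\Sigma(x)=\sum_i\varphi(x_i)$. Then $U=G(\Sigma)$ with $G(t)=\frac12(pt)^{2/p}$, where $G'(1/p)=1$ and $G''(1/p)=2-p$.

Take $\|x\|_p=1$, so that $y_i=x_i-\gamma\varphi'(x_i)$. For $p=1$ we use only points where all $x_i$ and $y_i$ are nonzero. With $\lambda=G'(\Sigma(y))=1+O(\gamma)$,

$$
\Delta_U(x,y)=\Delta_G\big(\Sigma(x),\Sigma(y)\big)+\lambda\sum_i\Delta_\varphi(x_i,y_i).
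$$

We also have the uniform estimates

$$
\Sigma(x)-\Sigma(y)=\gamma\|\beta(x)\|^2+O(\gamma^p),\qquad \Delta_\varphi(x_i,y_i)=O(\gamma^p),
$$

$$
w_i=\varphi'(x_i)-\varphi'(y_i)+O(\gamma),\qquad \varphi'(x_i)-\varphi'(y_i)=O(\gamma^{p-1}).
$$

Substitution into (2.2) gives

$$
\Phi_\gamma(x)=\frac{2-p}{2}\gamma^2\|\beta(x)\|^4+\sum_i\Psi_\gamma(x_i)+O(\gamma^{1+p}). \tag{A.4}
$$

Here, with $t'=t-\gamma\varphi'(t)$,

$$
\Psi_\gamma(t)=\Delta_\varphi(t,t')-\tfrac\gamma4\big(\varphi'(t)-\varphi'(t')\big)^2
=\varphi(t)-\varphi(t')-\tfrac\gamma4\big(\varphi'(t)+\varphi'(t')\big)^2 .
$$

This function satisfies

$$
\Psi_\gamma(\gamma^{1/(2-p)}\tau)=\gamma^{p/(2-p)}\Psi_1(\tau),\qquad 
\Psi_\gamma(t)=\frac{p-1}2|t|^{3p-4}\gamma^2+O(\gamma^3). \tag{A.5}
$$

The first relation is exact. The second holds uniformly for $|t|\le1$ bounded away from zero.

For $\tau>0$, let $x^{\gamma,\tau}$ be the point with $\|x\|_p=1$, $x_1>0$ and $x_2=\dots=x_d=\gamma^{1/(2-p)}\tau$. Its first coordinate tends to one.

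*The case $p<4/3$.* Choose $\tau$ with $\tau^{2-p}<1/2$. Then $|\tau-\tau^{p-1}|>\tau$, so $\Psi_1(\tau)<0$. By (A.4) and (A.5),

$$
\Phi_\gamma(x^{\gamma,\tau})=(d-1)\Psi_1(\tau)\gamma^{p/(2-p)}+O(\gamma^2).
$$

This is negative for all small $\gamma$, because $p/(2-p)<2$. All coordinates of $x^{\gamma,\tau}$ and of its image $y$ are nonzero, so the reduction also applies at $p=1$.

*The case $p=4/3$.* Write $\tau=\rho^3$, and let $\rho'$ be the real cube root of $\rho^3-\rho$. Factoring the Bregman divergence gives

$$
\Psi_1(\tau)=\tfrac14(\rho-\rho')^2\big(3\rho^2+2\rho\rho'+\rho'^2-1\big).
$$

Since $3\rho^2+2\rho\rho'+\rho'^2=\frac13(\rho-\rho')^2+\frac23(2\rho+\rho')^2$, we get

$$
\Psi_1\ge\min_{E\ge0}\tfrac14E\big(\tfrac13E-1\big)=-\tfrac3{16}.
$$

On $\{\|x\|_p=1\}$ we have $\|\beta(x)\|^2=\sum_i|x_i|^{2/3}\ge1$, and some coordinate has modulus at least $d^{-3/4}$. Apply the second relation of (A.5) to that coordinate and the first relation to the others. Uniformly on the sphere,

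$$
\gamma^{-2}\Phi_\gamma(x)\ge\frac13+\frac16-\frac{3(d-1)}{16}-O(\gamma^{1/3}).
$$

For $d\le3$, this is at least $\frac18-O(\gamma^{1/3})$. The chain is therefore geometrically ergodic for all small $\gamma$.

For $d\ge4$, take $\rho=\sqrt{8/35}$. Then $\rho'=-3\rho/2$, and

$$
\Psi_1(\rho^3)=\frac14\cdot\frac{10}{7}\Big(\frac{18}{35}-1\Big)=-\frac{17}{98}.
$$

Since $\|\beta(x^{\gamma,\rho^3})\|\to1$, equation (A.4) gives

$$
\gamma^{-2}\Phi_\gamma(x^{\gamma,\rho^3})\longrightarrow\frac12-\frac{17(d-1)}{98}\le-\frac1{49}.
$$

Hence geometric ergodicity fails for all small $\gamma$. ∎
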